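# Group Size Thresholds and Optimal Group Heterogeneity in Group-based Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group-based hierarchical federated learning needs client groups that are small, to limit overhead, and balanced, to converge well. We determine how balanced groups of a given size can be under Dirichlet label skew. Let $n$ clients with $m\ge3$ labels and skew parameter $\alpha$ be partitioned into groups of fixed size $s$. Each residue class of $s$ modulo $m$ has a threshold below which heterogeneity does not vanish as $n$ grows. The threshold is $m$ for multiples of $m$, and has order $1/\alpha$ in the other classes as $\alpha\to0$. For $s=2m,3m,\dots$, and for all sufficiently large $s$, the optimal heterogeneity is $n^{-(s-1)/(m-1)}$ up to logarithms, attained by all groups simultaneously. At the smallest feasible size $s=m$, the optimal exponents depend on $\alpha$, and the worst-group exponent jumps at $\alpha(m-1)=2$.

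**Index Terms**—Hierarchical federated learning, non-IID, group formation, complete mixability, absorption

## 1 Introduction

In hierarchical federated learning (HFL), an edge server divides its clients into groups that aggregate locally before reporting to the cloud [2]. Liu *et al.* [1] identified two opposing effects of this division. Group operations such as secure aggregation [3] have a cost that grows quadratically with the group size. However, small groups have skewed data, and their heterogeneity $\zeta_g$ enters the convergence bound. Liu *et al.* therefore posed group formation as an optimization problem and gave a greedy heuristic. The optimum, and hence the group size that a given accuracy requires, remained unknown.

Existing guarantees suggest that accuracy requires large groups. Random groups of size $s$ have heterogeneity of order $s^{-1/2}$ [5], and the Steinitz lemma [6] gives $O(1/s)$ for a fixed number of labels. Neither bound improves with the number $n$ of clients.

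In this paper, we study the optimum in the Dirichlet model [4], which is also used in the experiments of [1]. We show that groups of constant size can have heterogeneity polynomially small in $n$, and we find the exponents. The main difficulty is to place every client. At the optimal tolerance, a typical client belongs to only polylogarithmically many acceptable groups. These groups are strongly dependent, and clients holding almost a single label need very unusual partners.

Our contributions are as follows.

- We show that the feasible group sizes are governed by one threshold per residue class modulo $m$. We bound these thresholds for all $\alpha$ and find them exactly when $2\alpha$ is an integer.
- For each $m\ge3$ and $\alpha>0$, we determine the optimal average and worst-group heterogeneity, up to logarithms, for all but finitely many sizes.
- We determine the different exponents that arise at $s=m$.
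- We develop a construction based on *optional groups*, which may be kept or dissolved. They make the placement of the last clients a monotone problem, to which the spread theorem of [11] applies.

Section 2 gives the model. Section 3 states the main theorem and proves its lower bounds, and Section 4 proves its upper bounds. Section 5 treats group sampling, Section 6 reviews related works, and Section 7 concludes.

## 2 Group Formation Framework

### 2.1 Client Model

Fix $m\ge3$, $\alpha>0$ and a group size $s$, and put $d=m-1$. Let $\Delta$ be the simplex of label distributions, with vertices $e_1,\dots,e_m$ and center $u$. Clients have equal weights and independent label distributions $X_1,\dots,X_n$ with density
$$\mu(x)\propto\prod_{j=1}^m x_j^{\alpha-1}.$$
Their mean is $\bar X$, and $n\to\infty$ through multiples of $s$.

Volumes, cubes and the maximum norm $\|\cdot\|$ refer to $\mathbb R^d$, obtained by dropping one coordinate. The choice of coordinate affects only constants. A law and its density share a symbol. Positive constants $c,C$ depend only on $m,s,\alpha$, and $L=\log n$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$, and "w.h.p." means with probability $1-o(1)$.

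### 2.2 Group Formation Problem

The *imbalance* of a group $g$ of size $s$ is
$$\operatorname{imb}(g)=\Big\|\sum_{i\in g}X_i-s\bar X\Big\|.$$
Over all partitions into groups of size $s$, let $A_n$ be the smallest average imbalance and $W_n$ the smallest maximum imbalance. Thus $A_n\le W_n$.

Zero imbalance is the ideal criterion in [1, Eq. (30)]. The coefficient of variation in [1] measures distance to $u$ instead. By the triangle inequality, its optimal average lies between $\|\bar X-u\|_2$ and $\|\bar X-u\|_2+CA_n$.

Under label skew, client $i$ has loss $f_i=\sum_jX_{ij}\ell_j$, where $\ell_j$ is the expected loss on label $j$. Let $f_g$ and $f$ be the group and global averages. If $\|\nabla\ell_j-\nabla\ell_m\|_2\le G$ everywhere, then
$$\zeta_g:=\max_g\sup_x\|\nabla f_g(x)-\nabla f(x)\|_2\le \frac{dG}{s}\max_g\operatorname{imb}(g).\tag{1}$$
For $\ell_j(x)=\frac12\|x-e_j\|_2^2$, the reverse inequality holds up to a constant. Hence $W_n$ gives the best guarantee on $\zeta_g$.

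## 3 Heterogeneity Analysis

### 3.1 Definitions and Lemmas

Following [7], a law is *$s$-mixable* if there are dependent variables $Y_1,\dots,Y_s$, each with that law, whose sum is constant. Their joint law is a *mix*. It suffices that the average of their laws be the given law, since we can shuffle them.

**Lemma 1.** *For each $r\in\{0,\dots,m-1\}$ there is $s_r\equiv r\pmod m$ such that, for $s\equiv r$, the law $\mu$ is $s$-mixable exactly when $s\ge s_r$. We have $s_0=m$, and for $r\ne0$,*
$$\max\{m+r,\ 1/(2m\alpha)\}\le s_r\le C_m\max\{1,1/\alpha\},$$
*where $C_m$ depends only on $m$. If $2\alpha$ is an integer and $r\neq0$, then $s_r=m+r$.*

*Proof:* The $m$ cyclic shifts of any $x\in\Delta$ sum to $mu$. So every law that is symmetric in the labels is $m$-mixable. Mixes can be concatenated, so mixable sizes are closed under adding $m$.

No $s<m$ is mixable for $\mu$, because a coordinate can exceed $s/m$. If $r\ne0$, then $s/m$ is at distance at least $1/m$ from the integers. A mix therefore requires
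$$1/m\le s\,\mathbb E\operatorname{dist}(X_{11},\mathbb Z)\le2s\,\mathbb E[X_{11}(1-X_{11})]\le2s\alpha .$$

For each $s\ge m$ there are unit vectors $v_i\in\mathbb R^m$ with $\sum_{i\le s}v_iv_i^\top=(s/m)I$ [8]. Apply one Haar orthogonal matrix to all of them and square the coordinates. This gives a mix for $\alpha=1/2$. Next, take independent mixes $(Y_i)$ and $(Y_i')$ for $\alpha$ and $\alpha'$, and an independent $Z\sim\mathrm{Beta}(m\alpha,m\alpha')$. Then $(ZY_i+(1-Z)Y_i')$ is a mix for $\alpha+\alpha'$. This proves the last claim and reduces the upper bound to $\alpha\le1$.

For that bound, generate labels $j=m,\dots,2$ by stick breaking. Suppose the remaining masses $t_i\le1$ sum to $sj/m$. It suffices to couple variables $Z_i\sim\mathrm{Beta}(\alpha,(j-1)\alpha)$, conditionally on the past, so that $\sum_it_i(Z_i-1/j)=0$.

This Beta density is at least $c_m\alpha$ within $1/(2m)$ of $1/j$. Put $J=\lceil(2m+1)/(c_m\alpha)\rceil$. If $s\ge C_m/\alpha$, we can form $J$ triples of disjoint index blocks, each block having total mass $w\in[2m,2m+1]$. Choose one triple uniformly. In its $k$th block set $Z_i=1/j+U_k/w$, with $U_k$ uniform on $[-1,1]$. This uses density $w/(2J)\le c_m\alpha/2$. An index outside the chosen triple receives its residual law, which has mean $1/j$.

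Couple the residual variables to minimize the variance of their weighted centered sum $S$. Its support has diameter at most $1$, since otherwise exchanging one coordinate between outcomes with high and low sums would reduce the variance. Hence $|S|\le1$, and $-S$ is dominated in convex order by the uniform law on $[-3,3]$. Every law so dominated is the law of a sum of three suitably coupled uniform variables on $[-1,1]$ [9]. Take $U_1+U_2+U_3=-S$. □

### 3.2 Main Theorem on Heterogeneity

**Theorem 2.** *Let $s\equiv r\pmod m$. The following hold w.h.p.*

*(a) If $s<s_r$, then $A_n$ and $W_n$ are $\Theta(1)$. If $s\ge s_r$, then $A_n=o(1)$.*

*(b) If $s>s_r$, and either $m\mid s$ or $\alpha(s-1)>1$, then*
$$A_n=\tilde\Theta\big(n^{-(s-1)/d}\big),\qquad W_n=\tilde\Theta\big(n^{-(s-1)/d}\big).$$

*(c) If $s=m$, then*
$$A_n=\tilde\Theta\big(n^{-\min\{1,(1+\alpha d)/2\}}\big),\qquad
W_n=\begin{cases}\tilde\Theta(n^{-1/2}),&\alpha d<2,\\[2pt] \tilde\Theta\big(n^{-(1-1/d+1/(\alpha d^2))}\big),&\alpha d>2.\end{cases}$$

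The lower bounds are proved next. The upper bounds are completed in Section 4.6.

### 3.3 Proofs of the Lower Bounds

*Non-mixable sizes.* Let $c_*$ be the minimum of $\mathbb E\|\sum_iY_i-su\|$ over couplings with marginals $\mu$. It is attained by compactness, so $c_*>0$ when $s<s_r$. Almost surely the empirical law of the clients converges to $\mu$. Consider the law of a uniformly chosen, randomly ordered group of an optimal partition. Each of its limit points has marginals $\mu$, so $\liminf A_n\ge c_*$.

*All sizes.* Choose $M$ with $\Pr(\mu(X_1)\le M)\ge3/4$. For an $s$-set $S\ni i$, conditioning on all other clients gives
$$\Pr\big(\mu(X_i)\le M,\ \operatorname{imb}(S)\le t\big)\le Ct^d.$$
Take $t=n^{-(s-1)/d}/L$. The expected number of such pairs $(i,S)$ is $o(n)$. So w.h.p. every partition puts at least half the clients in groups of imbalance above $t$, and $A_n\ge t/2$.

*Size $m$, with $\alpha d<2$.* Put $\delta=n^{-1/2}/L$. By the central limit theorem, w.h.p. some label has $m\bar X_j\le1-2\delta$. Also w.h.p., for every $j$, at least $cn\delta^{\alpha d}$ clients have $X_{ij}\ge1-\delta$. For the deficient label, any group containing such a client has imbalance at least $c\delta$. Thus $W_n\ge c\delta$ and $A_n\ge c\delta^{1+\alpha d}$.

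*Size $m$, with $\alpha d>2$.* Put $\delta=(L/n)^{1/(\alpha d)}$. W.h.p. some client has $X_{i1}\ge1-\delta$, and $\|\bar X-u\|=o(\delta)$. If its group has imbalance at most $t\le\delta$, the first coordinates of its $d$ partners sum to at most $3\delta$.

In this region, the sum of $d$ independent clients has density at most $C\delta^{\alpha d-1}$. Indeed, this bounds the density of its first coordinate. Given the individual first coordinates, the remaining coordinates are independent rescaled Dirichlet vectors. Their densities are bounded in the $d/(d-1)$-norm because $\alpha>1/d$, so their convolution is bounded by Young's inequality.

The expected number of such groups is therefore at most
$$Cn\delta^{\alpha d}\cdot n^d\delta^{\alpha d-1}t^d=CL^2n^{d-1}t^d/\delta .$$
This is $o(1)$ for $t^d=\delta n^{1-d}/L^3$, which gives the last lower bound. □

### 3.4 Key Observations

First, larger groups can be worse. Under severe skew, the optimal imbalance tends to zero at size $m$ but stays bounded away from zero at size $m+1$.

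Second, high accuracy needs only constant overhead. For a target $W_n\le n^{-b}$, a size $s\ge bd+1$ is necessary. Any multiple of $m$ that is at least $2m$ and exceeds $bd+1$ is sufficient.

Third, the average objective can hide bad groups. For $m=10$ and $\alpha=0.1$, groups of size $10$ have average exponent $0.95$ but worst-group exponent $0.5$. At size $20$, both exponents are $19/9$.

## 4 Absorption-based Group Formation

For a sufficiently large constant $B$, put
$$D=L^B,\qquad \varepsilon=(D/n^{s-1})^{1/d},\qquad\theta=L^{-4},\qquad\sigma=L/\sqrt n.$$
The constants $c,C$ do not depend on $B$. Given a target $\tau$, an $s$-set is *good* if its sum is within $\varepsilon$ of $s\tau$. A *fixed target* is a deterministic $\tau$ with $\|\tau-u\|=O(n^{-1/2})$. All estimates are uniform over any ball of such targets. We pass to $\tau=\bar X$ in Section 4.2.

### 4.1 Tools and Lemmas

We use five published results.

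**(T1)** Suppose an $s$-uniform hypergraph has degrees at most $\Lambda$, and any two edges share at most one vertex. Then its edges split into at most $\Lambda+C\Lambda^{1-1/s}\log^4\Lambda$ matchings [10].

**(T2)** Let $F$ be a random $\ell$-subset of a finite set $\mathcal X$ with $\Pr(I\subseteq F)\le p^{|I|}$ for all $I$. A uniform subset of size $Cp|\mathcal X|\log\ell$ contains a possible value of $F$ with probability tending to one as $\ell\to\infty$ [11, Theorem 1.6].

**(T3)** Give each of $N$ nodes $s\ge3$ slots, and partition the slots uniformly into $N$ blocks of size $s$. Regard each slot as an edge between its node and its block. For fixed $g$, the following hold together with probability bounded away from zero:

- The girth exceeds $g$ [12].
- Each vertex set $S$ of at most half the graph has at least $|S|/20$ boundary edges. This follows from the bound $\lambda_2\le2\sqrt{s-1}+o(1)$ in [13].
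- Each ball of radius $c\log N$ contains at most one cycle [13].

**(T4)** The central limit theorem holds in total variation for bounded i.i.d. vectors with a density [14].

**(T5)** If a graph of maximum degree $\Lambda\ge1$ is partitioned into classes of size at least $2\Lambda$, some independent set meets every class [15].

We also use the following counting argument, as in [16]. Among $M$ sets, suppose any $\ell$ disjoint ones all succeed with probability at most $p^\ell$. Then
$$\Pr(\ell\text{ disjoint sets succeed})\le(eMp/\ell)^\ell.\tag{2}$$
This is below any prescribed inverse power of $n$ for $\ell=C(L+Mp)$. If $Mp\le n^{-c}$, a constant $\ell$ suffices.

**Lemma 3.** *Take $N$ independent points in $\Delta$, where $n^c\le N\le n$. Suppose each falls in any cube of side $t\ge n^{-C}$ with probability at most $p$, where $L\le N^{s-1}p\le n^{o(1)}$. With probability $1-O(n^{-2})$, every such cube contains the sums of at most $C$ sets of each size $j\le s-2$, and of at most $CN^{s-1}p$ sets of size $s-1$.*

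*Proof:* Inequality (2) and a union bound over a grid give these bounds for disjoint families. Every $j$-set with sum in a cube meets a maximal disjoint family of such sets. Those through a given point correspond to $(j-1)$-sets with sum in a translated cube. Induct on $j$. □

For weights $x_S\ge0$ on the $s$-subsets of a set $V$ with $|V|\le n$, define
$$\deg(v)=\sum_{S\ni v}x_S,\qquad \operatorname{cod}(v,v')=\sum_{S\ni v,v'}x_S,$$
$$\operatorname{def}(x)=\sum_v|\deg(v)-1|,\qquad \Psi(x)=\sum_{v\ne v'}\operatorname{cod}(v,v')^2.$$

**Lemma 4.** *If all $x_S\le\beta=o(1)$ and $\Psi(x)\le\beta^2n$, then disjoint sets of positive weight cover all but $C(\operatorname{def}(x)+\beta^{1/(2s)}n)$ elements of $V$.*

*Proof:* Divide $x_S$ by $\max\{1,\max_{v\in S}\deg(v)\}$. Degrees are now at most one, and the total weight is at least $|V|/s-2\operatorname{def}(x)$. Put $\Lambda=\lfloor1/\beta\rfloor$ and keep each set independently with probability $\Lambda$ times its new weight.

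The expected total excess of degrees over $\Lambda$ is at most $n\sqrt\Lambda$. The expected number of kept pairs sharing two vertices is at most $n$. Delete sets to remove both defects, and take the largest matching from (T1). □

**Lemma 5.** *Let $Y_1,\dots,Y_N$ be i.i.d. with law $\lambda$, where $cn\le N\le n$. Let $w$ be a symmetric function of $s$ points with $0\le w\le M\varepsilon^{-d}$ and $\int w\,d\lambda(y_s)\le M$. Put $w_1(y)=\mathbb E\,w(y,Y_2,\dots,Y_s)$ and $x_S=w(Y_S)/\binom{N-1}{s-1}$. Then*
$$x_S\le \frac{CM}D,\qquad \mathbb E\Psi(x)\le \frac{CM^2n}D,\qquad \mathbb E\operatorname{def}(x)\le n\int|w_1-1|\,d\lambda+\frac{CMn}{\sqrt D}.$$

*Proof:* The first bound is immediate. Only pairs with $|S\cap S'|\ge2$ contribute to $\Psi$. For $S\ne S'$ we have $\mathbb E[w(Y_S)w(Y_{S'})]\le M^2$, so these pairs contribute at most $CM^2$. Equal pairs contribute at most $CM^2n/D$.

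Given $Y_v$, the mean of $\deg(v)$ is $w_1(Y_v)$. The expected conditional variances sum to at most $\mathbb E\Psi$. Cauchy–Schwarz gives the last bound. □

Call a density *regular* if $\int|\lambda(y+t)-\lambda(y)|\,dy\le C\|t\|^c$ for all $t$. The density $\mu$ is regular. The strip within $\sqrt{\|t\|}$ of the boundary has mass $O(\|t\|^{\alpha/2})$, and elsewhere the relative change is $O(\sqrt{\|t\|})$.

**Lemma 6.** *Let $\lambda$ be a regular $s$-mixable law on $\Delta$ with mean $u$, and fix $J$. For large $B$ and a fixed target, w.h.p. disjoint good sets cover all but $n/L^J$ of $N\in[cn,n]$ independent samples from $\lambda$.*

*Proof:* Let $h$ be a negative power of $L$. Add independent uniform noise from $[-h,h]^d$ to the first $s-1$ members of a mix. Adjust the last member so that the total is $s\tau$ plus independent uniform noise from $[-\varepsilon,\varepsilon]^d$, and shuffle.

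The resulting density $\gamma$ is supported on good tuples and is at most $h^{-d(s-1)}\varepsilon^{-d}$. Its marginal $\tilde\lambda$ satisfies $\int|\tilde\lambda-\lambda|\le Ch^c$. Put
$$\chi=\min\{1,\lambda/\tilde\lambda\}\mathbf 1_{\{\lambda\ge h\}},\qquad w=\gamma\prod_{i=1}^s\frac{\chi(y_i)}{\lambda(y_i)},$$
with $w=0$ if some $\chi(y_i)=0$. Then $w_1\le1$ and
$$\int w_1\,d\lambda\ge1-s\int(1-\chi)\tilde\lambda\ge1-Ch^c.$$
Lemma 5 applies with $M=h^{-C}$. Choose $h$ with $Ch^c\le L^{-J-2}$, and then choose $B$ large. Markov's inequality and Lemma 4, with $\beta=L^{-2s(J+1)}$, finish the proof. □

Taking $\lambda=\mu$ and $\tau=u$ completes the proof of Theorem 2(a). From now on we are in case (b) or (c). Thus either $s=m$, or $s\ge2m$ and $\mu$ is $(s-m)$-mixable.

### 4.2 Grouping Procedure

Define three subsets of $\Delta$ by conditions on all coordinates:
$$K_1=\{\tfrac1{4s}\le x_j\le\tfrac12\},\qquad K_0=\{\tfrac1{8s}\le x_j\le\tfrac34\},\qquad P=\{x_j\le\tfrac sm-\tfrac14\}.$$
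Then $u\in K_1\subset\operatorname{int}K_0$ and $K_0\subseteq P$. In case (b), $P=\Delta$. Moreover,
$$x\in P\quad\Longrightarrow\quad u-\frac{x-u}{s-1}\in K_1.\tag{3}$$
Fix $h_0\in(0,1)$ such that the $4h_0$-neighborhood of $K_1$ lies in $K_0$.

Let $H$ be the $(s-1)$-fold convolution of $\mathbf 1_{K_0}$, which is Lipschitz. Define the probability density
$$\nu(y)=\mathbf 1_{K_0}(y)H(su-y)/Z_0.$$
It is symmetric in the labels. By (3), it is bounded above and below by positive constants on $K_0$. Choose a constant $a>0$ with $sa\nu\le\mu$, and write $\mu=a\nu+(1-a)\mu'$.

The density $\mu'$ is regular and comparable to $\mu$. It is also $s$-mixable. Indeed, $(s\mu'-(s-m)\mu)/m$ is a symmetric probability density. Concatenate its cyclic $m$-mix with an $(s-m)$-mix of $\mu$.

**Algorithm 1** ABSORPTION-GROUPING, with target $\tau=\bar X$

1. Put client $i$ in $V_1$ with probability $a\nu(X_i)/\mu(X_i)$, and otherwise in $V_2$.
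2. Select optional groups in $V_1$, and group almost all of the rest of $V_1$ (Section 4.3).
3. Group almost all of $V_2$, treating clients near the vertices separately (Section 4.4).
4. Dissolve some optional groups and regroup their members with the remaining clients (Sections 4.5 and 4.6).

We condition on the index sets $V_1,V_2$, which w.h.p. have sizes of order $n$. Their clients are then independent with laws $\nu$ and $\mu'$.

It suffices to analyze Steps 2 and 3 separately for fixed targets. To see this, take an event determined by $\tau$ and by the values and random choices in one population. By (T4), we may replace the sum of the other population by a Gaussian at total variation cost $o(1)$. The conditional density of $\bar X$ is then at most $Cn^{d/2}$. So the failure probability at $\tau=\bar X$ is at most
$$o(1)+\Pr\big(\|\bar X-u\|>T/\sqrt n\big)+CT^d\sup_{\|\tau-u\|\le T/\sqrt n}\Pr(\text{failure at }\tau).\tag{4}$$
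Let $n\to\infty$ and then $T\to\infty$.

### 4.3 Optional Groups

On $V_1$, define $x_S$ as in Lemma 5 from
$$w(y_1,\dots,y_s)=\frac{\mathbf 1\{\text{the tuple is good}\}}{Z_0(2\varepsilon)^d\prod_i\nu(y_i)}.\tag{5}$$
*Activate* each $S$ independently with probability $\theta x_S$. An *optional group* is an activated set that meets no other activated set.

**Lemma 7.** *For a fixed target, w.h.p. there are at least $c\theta n$ optional groups, and disjoint good sets cover all but $n/L^7$ of the other clients in $V_1$.*

*Proof:* Here $M=C$, and $w_1=1+O(\sigma)$ because $H$ is Lipschitz. Put $\beta=D^{-1/4}$. By Lemmas 3 and 5, w.h.p. all degrees are at most $C$, $\operatorname{def}(x)\le\beta n$ and $\Psi(x)\le\beta^2n$. Fix such client values.

The number of activated sets is concentrated around a mean of order $\theta n$. The expected number of intersecting activated pairs is at most $C\theta^2n$. This proves the first claim.

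Let $U$ be the union of the activated sets. On $V_1\setminus U$ use the weights $x'_S=x_S/(1-(s-1)\theta)$. For $v\notin U$, the new degree is $Y_v/(1-(s-1)\theta)$, where
$$Y_v=\sum_{S\ni v}x_S\mathbf 1\{\text{no activated set avoiding }v\text{ meets }S\}.$$
This indicator has mean
$$1-\theta\sum_{v'\in S\setminus\{v\}}\deg(v')+O\Big(\theta^2+\sum_{v'\ne v''\in S}\operatorname{cod}(v',v'')\Big).$$
Hence $\sum_v|\mathbb EY_v-1+(s-1)\theta|\le C(\beta+\theta^2)n$. By the Efron–Stein inequality,
$$\operatorname{Var}Y_v\le\sum_{S\not\ni v}\theta x_S\Big(\sum_{v'\in S}\operatorname{cod}(v,v')\Big)^2\le C\sum_{v'\neq v}\operatorname{cod}(v,v')^2.$$
Thus $\mathbb E\operatorname{def}(x')\le C(\beta+\theta^2)n$. For large $B$, Lemma 4 leaves at most $C\theta^2n$ clients in expectation, even counting those in non-optional activated sets. Apply Markov's inequality. □

The *shape* of an optional group with values $y_1,\dots,y_s$, in index order, is the tuple
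$$\omega_i=\varepsilon\lfloor(y_i-\tau)/\varepsilon\rfloor\quad(i<s),\qquad\omega_s=-\sum_{i<s}\omega_i.$$
So $y_i=\tau+\omega_i+O(\varepsilon)$ for all $i$. Let $\Omega$ be the set of zero-sum tuples in $(\varepsilon\mathbb Z^d)^s$ whose entries are within $3h_0$ of $K_1-u$. Its size has order $\varepsilon^{-d(s-1)}$.

Now take $\tau=\bar X$. Let $\mathcal F$ record the populations, the activated index sets, all values outside optional groups, all random choices in $V_2$, and the sum of each optional group. In particular, $\mathcal F$ determines $\bar X$.

**Lemma 8.** *There is an i.i.d. uniform sequence in $\Omega$, independent of $\mathcal F$, whose first $\lfloor c\theta n\rfloor$ terms are w.h.p. the shapes of distinct optional groups.*

*Proof:* We may assume $\|\bar X-u\|\le\sigma$. Condition on $\mathcal F$ and on the values of all optional groups except the $k$th, $S_k$. The denominator in (5) cancels the prior density. Hence the values of $S_k$ range over the tuples in $K_0^s$ with the recorded sum, with density proportional to
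$$\prod_{S\text{ not activated},\ S\cap S_k\ne\emptyset}(1-\theta x_S).$$

Suppose $V_1\setminus S_k$ satisfies the conclusion of Lemma 3 with $t=2\varepsilon$. Then at most $CD$ good sets meet $S_k$, whatever its values. The product therefore lies in $[1/2,1]$, and each shape in $\Omega$ has conditional probability at least $c/|\Omega|$.

Let $\mathcal E$ be the event that all of $V_1$ satisfies that conclusion. Given only $\mathcal F$ and the earlier shapes, each shape in $\Omega$ has probability at least
$$\frac c{|\Omega|}\Pr(\mathcal E\mid\mathcal F,\text{ earlier shapes}).$$
Since $\Pr(\mathcal E)=1-o(1)$, Doob's maximal inequality shows that w.h.p. the last factor stays above $1/2$ for all $k$.

While it does, generate the next shape by tossing an independent coin with success probability $c/2$. On success use a fresh uniform element of $\Omega$, and otherwise use the residual law. Lemma 7 and (4) give enough successes w.h.p. □

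### 4.4 Clients Near the Vertices

A *transversal* of several pools of clients takes one client from each pool.

**Lemma 9.** *Let $Q$ be an axis-parallel box centered at $0$, with $\operatorname{vol}Q\ge n^{-C}$. Take $s-1$ pools of $N\ge n^c$ clients each, all independent. Their densities have order $1/\operatorname{vol}Q$ on their supports, which are $a_i+Q$ for $i\le s-2$ and $a_{s-1}+sQ$ for the last pool.*

*Fix $q$ cubes of side $w$, called windows, inside $\sum_ia_i+2Q$. Suppose each meets at most $\kappa$ windows, itself included, and*
$$q\le N/L^s,\qquad N^{s-1}w^d\ge3^d\kappa L^s\operatorname{vol}Q.\tag{6}$$
*With probability $1-O(1/n)$, there are disjoint transversals, one with its sum in each window.*

*Proof:* Define $t$ by $N^{s-1}t^d=L^s\operatorname{vol}Q$. Each window contains at least $\kappa$ cells of the grid of side $t$. So we can greedily assign distinct cells to the windows.

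Expose the first $s-2$ pools. By Lemma 3, each cube of side $t$ contains at most $C$ of their transversal sums. The positions of a last client that complete a sum in a given cell thus have volume at least $cN^{s-2}t^d$. They all lie in $a_{s-1}+sQ$. By Chernoff's bound, each assigned cell receives at least $cL^s$ transversals.

Call a transversal *useful* if its sum lies in an assigned cell. Fix a nonempty proper partial transversal and its values. It has at most $N^{s-2}$ extensions, each useful with probability at most $Cqt^d/\operatorname{vol}Q\le C/N^{s-2}$. By (2), it has at most $CL$ disjoint useful extensions. The induction in Lemma 3 now shows that each client lies in at most $(CL)^{s-2}$ useful transversals. Apply (T5) to their intersection graph, with one class per cell. □

**Lemma 10.** *For a fixed target, w.h.p. disjoint groups cover all but $n/L^7$ clients of $V_2$. The uncovered clients lie in $P$, with at most $C$ in any cube of side $2\varepsilon$. Measured against $\tau$, the group imbalances satisfy the following bounds.*

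- *In case (b), each is at most $C\varepsilon$.*
- *In case (c), their total is $\tilde O(1+n^{(1-\alpha d)/2})$. Each is $\tilde O(n^{-1/2})$ if $\alpha d\le2$, and $\tilde O(n^{-(1-1/d+1/(\alpha d^2))})$ otherwise.*

*Proof:* We bound masses by dropping the largest coordinate and integrating $\prod x_j^{\alpha-1}$ over the others. Inequality (2) converts these bounds into bounds on client counts, uniformly over cubes.

**Case (b), with $\alpha(s-1)>1$.** A cube of side $2\varepsilon$ has mass at most $C\varepsilon^{d\min\{\alpha,1\}}\le n^{-1-c}$. So Lemma 6 suffices.

**Case (b), with $s=km$, $k\ge2$ and $\gamma:=1-\alpha(s-1)\ge0$.** Here $\alpha\le1/5$ and $\alpha d<1/2$. Call a client *extreme* if some coordinate is at least $1-1/n$. The non-extreme part of a cube of side $2\varepsilon$ has mass at most
$$C\varepsilon^{\alpha d}(n\varepsilon)^{1-\alpha}\le n^{-1-c},$$
because $(s-1)/d>2$. It remains to cover every extreme client.

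Consider those near $e_1$, the other vertices being symmetric. Give such a client $x$ the window of side $\varepsilon$ centered at $s\tau-x$. As pool centers take

- $k$ copies of $e_j+\sigma(u-e_j)$ for each $j\ne1$;
- $k-1$ copies of $e_1+\frac{k}{k-1}\sigma(u-e_1)$.

These centers sum to $su-e_1$. Let $Q=[-c_0\sigma,c_0\sigma]^d$ with $c_0$ small. Condition on the extreme clients and allot the other indices evenly among the $m(s-1)$ pools needed for all vertices. Retain those that land in the support of their pool. This gives pools as in Lemma 9 with $N\ge cn\sigma^{\alpha d}$.

We have $q\le C(L+n^{1-\alpha d})$ and $\kappa\le C(L+D^\alpha n^\gamma)$. Since $d\ge2$,
$$N^{s-1}\varepsilon^d/\operatorname{vol}Q\ge cD\sigma^{-d\gamma}\ge cDn^\gamma/L^2.$$
Thus (6) holds for large $B$, and all extreme clients are covered. Also apply Lemma 6 to the whole of $V_2$, and discard its groups that meet the groups just formed. This uncovers only $O(n^{1-c})$ further clients.

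**Case (c).** Here $s-1=d$ and $\varepsilon=D^{1/d}/n$. Each point of $P$ has two coordinates bounded away from zero. So the part in $P$ of a cube of side $2\varepsilon$ has mass at most $C\varepsilon^{1+(d-1)\min\{\alpha,1\}}\le n^{-1-c}$.

Reserve each client of $V_2$ lying in $P$ with probability $\theta^2$. The unreserved law is symmetric, hence $m$-mixable, and is regular uniformly in $n$. Apply Lemma 6 to it with $J=2s+30$, and condition on the unreserved clients. We use the reserve to cover the uncovered clients outside $P$. Consider those with $x_1>3/4$, the other labels being symmetric.

Assign $x$ the largest scale $\delta\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $\delta\le\max\{\sigma,1-x_1\}$. W.h.p. no client has $1-x_1\le(nL)^{-1/(\alpha d)}$. So all occurring scales satisfy
$$\delta\ge\sigma,\qquad\delta^{\alpha d}\ge c/(nL).\tag{7}$$
Put $w_\delta=\varepsilon\max\{1,\delta^{1/d-\alpha}\}$. By (7), $w_\delta/\delta=\tilde O(n^{-1/4})$. Choose the windows as follows.

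- If $1-x_1>\sigma$, the window has center $m\tau-x$ and side $w=w_\delta$.
- Otherwise, it has center $m\tau-x+2\sigma(e_1-e_m)$ and side $w=c_0\sigma\ge w_\sigma$.

The first coordinate of each center has order $\delta$ and is at most $1/4+o(1)$. Its other coordinates lie in $[3/4-o(1),1+o(1)]$.

Let $Q=[-c_0\delta,c_0\delta]\times[-c_0,c_0]^{d-1}$. Split the windows of each kind and scale into $O(1)$ classes, each with centers in some $z+Q$, where $z$ is one of those centers. For that class take all $a_i=z/d$. For small $c_0$, the pool supports lie in $P$, and $\mu'$ has order $\delta^{\alpha-1}$ on them. Sharing the reserve among all $O(L)$ pools gives $N\ge n\delta^\alpha/L^{10}\ge n^c$.

We check (6). Since $d\ge2$,
$$q\le\min\{n/L^J,\ C(L+n\delta^{\alpha d})\}\le CL+Cn\delta^\alpha L^{-J/2}\le N/L^s.$$
Next, $\kappa\le C(L+n\delta^{\alpha d-1}w)$. For the first kind of window, this holds because one of $x_2,\dots,x_m$ has order $\delta$ and is confined to an interval of length $Cw$. For the second kind, it follows from $\kappa\le q$. Finally,
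$$N^dw^d/\operatorname{vol}Q\ge c(nw)^d\delta^{\alpha d-1}/L^{10d}.$$
We have $(nw)^d\delta^{\alpha d-1}\ge D$ and $(nw)^{d-1}\ge\sqrt D$. Hence (6) holds for large $B$, and Lemma 9 covers all the required clients. At most $2\theta^2n$ reserved clients remain.

At scale $\delta$, windows of the first kind give at most $C(L+n\delta^{\alpha d})$ groups, each of imbalance $O(w_\delta)$. Their total over all scales is $\tilde O(1)$. Windows of the second kind give at most $C(L+n\sigma^{\alpha d})$ groups, each of imbalance $O(\sigma)$. This proves the bound on the total.

If $\alpha d\le2$, then $w_\delta\le w_\sigma\le\sigma$. If $\alpha d>2$, the second kind does not occur, and (7) gives the stated bound on $w_\delta$. □

### 4.5 Absorbing the Remaining Clients

Put $\rho=s\lceil n/L^6\rceil$.

**Lemma 11.** *Let $z_1,\dots,z_\rho\in\varepsilon\mathbb Z^d$ sum to zero. Suppose each is within $h_0$ of $P-u$, and no value occurs more than $C$ times. Draw $\lfloor c\theta n\rfloor$ independent uniform shapes from $\Omega$. W.h.p. the entries of some of these shapes, together with all the $z_i$, split into zero-sum $s$-sets that each contain at most one $z_i$.*

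*Proof:* We construct a random family of shapes with this splitting property, and then verify the hypothesis of (T2).

**Step 1: the graph.** Choose a large constant $g$, and then $N=C_0\rho$ with $C_0$ a large integer. Take the graph in (T3), conditioned on its three properties. Nodes will represent dissolved groups, and blocks will represent new groups.

Choose $\rho/s$ named *holder* nodes successively, each uniformly among the nodes at distance more than $g$ from the earlier ones. At least $N/2$ nodes are always available. Assign the $z_i$ in order to their slots, which we call *fixed*. Name the other nodes uniformly at random by a set $O$. A block containing a fixed slot is a *source*, and it contains only one.

Any $t$ prescribed disjoint $s$-sets of named slots satisfy
$$\Pr(\text{all are blocks})\le(C/N^{s-1})^t.\tag{8}$$
Indeed, before conditioning and naming, the probability is
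$$\prod_{j<t}\binom{s(N-j)-1}{s-1}^{-1}\le(e/N)^{(s-1)t}.$$
Conditioning costs a constant factor. Given the graph, any $k\le st$ names go to prescribed nodes with probability at most $(2e/N)^k$. Summing over their locations gives (8).

Let $\Gamma$ be the graph with the holders deleted. For a set $S$ of at most half its vertices,
$$|\partial S|\ge|S|/80.\tag{9}$$
To see this, let $S$ contain $b$ sources. Their balls of radius $6$ in $\Gamma$ are disjoint and have at least $64$ vertices each. Each ball lies in $S$ or contains a boundary edge. So $b\le|S|/64+|\partial S|$, while $|\partial S|+b\ge|S|/20$.

**Step 2: the values.** We assign vectors to the edges of $\Gamma$ so that the slots at every vertex of $\Gamma$, including fixed slots, sum to zero.

Around a source with fixed value $z$, put $(-1/(s-1))^jz$ on the edges at depth $j$, for $1\le j\le\ell=\lfloor g/4\rfloor$. Put zero elsewhere. By (3), these values are within $h_0$ of $K_1-u$. Each vertex sum has norm at most $2^{1-\ell}$. The block sums and the node sums have equal totals, since $\sum z_i=0$.

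By (9) and the max-flow min-cut theorem, applied to each coordinate, we can cancel these sums by changing each edge by at most $80\cdot2^{1-\ell}\le h_0$. Call the resulting real solution $y^*$.

Now work in units of $\varepsilon$, and put $p=\lfloor h_0/\varepsilon\rfloor$ and $q=p^d$. A real edge weighting of a bipartite graph with integer vertex sums can be rounded up or down while preserving those sums. In particular, integer solutions exist. Choose a uniform solution modulo $p$, with integer representative $\tilde y$. Round $(y^*-\tilde y)/p$ in this way, multiply by $p$, and add $\tilde y$. This is Tutte's lifting of a modular flow [17].

We obtain an exact solution $y\equiv\tilde y\pmod p$, within $h_0$ of $y^*$ in the original units. Each node $o\in O$ thus carries a shape $\omega_o\in\Omega$, and the blocks give the required splitting.

On a bipartite graph, the homogeneous system modulo $p$ has $q^{\#\text{edges}-\#\text{vertices}+\#\text{components}}$ solutions. Hence, for any edge set $E$,
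$$\Pr(y\text{ takes prescribed values on }E\mid\text{named graph})\le q^{-|E|+\operatorname{comp}(\Gamma-E)-1},\tag{10}$$
where $\operatorname{comp}$ counts components. If $\Gamma-E$ is connected, the values on $E$ are independent and uniform modulo $p$.

**Step 3: few equal sums.** Call a set of slots *admissible* if it contains at most one fixed slot. Put $D'=N^{s-1}\varepsilon^d$, so that $L\le D'\le D$. We claim that w.h.p.
$$\text{each lattice vector is the sum of at most }CD'\text{ admissible }(s-1)\text{-sets}.\tag{11}$$

Call a set *exceptional* if it is a single fixed slot, or consists of the $s-1$ other slots of a source. At most $C$ exceptional sets have any given sum.

Take disjoint non-exceptional admissible $j$-sets, where $1\le j\le s-1$. Each contains an edge of $\Gamma$. Since degrees are bounded, we can retain a constant fraction of them so that edges of different sets are more than $g$ apart in $\Gamma$.

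Deleting these edges leaves $\Gamma$ connected. Otherwise, let $S$ be a smallest component, and let its boundary meet $b$ of the sets. By (9), $|S|\le80sb$. If $b\ge2$, then $S$ contains $b$ disjoint paths of length $\lfloor g/3\rfloor$, which is impossible for large $g$. If $b=1$, then $S$ induces a tree with at most one source, so
$$s-1\ge|\partial S|\ge(s-2)|S|+1.$$
This forces $S$ to be a single source and the set to be exceptional, a contradiction.

The retained sums are therefore independent and uniform modulo $p$. Apply (2) to such separated families. For each prescribed sum, disjoint families have size at most $C$ when $j\le s-2$, and at most $CD'$ when $j=s-1$. The induction in Lemma 3 gives (11).

**Step 4: the spread bound.** Prescribe the shapes on a set $I\subseteq O$ of $k\ge1$ nodes. We bound the probability that they occur and (11) holds. Call the slots of $I$ and the fixed slots *terminals*. We may assume that their values obey (11), since otherwise this probability is zero.

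By (10), the prescribed shapes have conditional probability at most
$$q^{-(s-1)k}\,q^{\operatorname{comp}(\Gamma-I)-1}.\tag{12}$$
They have probability zero unless, in each component of $\Gamma-I$, the terminals in its blocks sum to zero.

Discard a largest component. By (9), the others have at most $80sk$ vertices in total. Those with more than $cL$ vertices number at most $Ck/L$. They contribute at most $C^k$ to (12), because $q\le n^s$. Call the remaining components *small*. By (T3), each has at most one cycle.

A small component is a single block, or has two *leaves*, meaning blocks with exactly one non-terminal slot. Indeed, suppose it has $j\ge1$ nodes and $t$ blocks. Then $sj\le j+t$, so there are at least $2t-sj\ge(s-2)j$ leaves. If $j=1$, all $s$ blocks are leaves. Every leaf and every single-block component contains a slot of $I$.

We count the possible collections of $b$ small components with $t$ blocks in total. List each component starting from a slot of $I$, in a leaf if there is one. Explore breadth first, but postpone another leaf to the end. The starting slots, the component lengths and the postponed slots can be specified in at most $C^{k+t}$ ways.

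Each block is then entered through a known slot. For a block that is not last in its component, the other slots have at most $(sN)^{s-1}$ choices. For a last block, they form an admissible set of terminals whose sum is already determined. By (11), they have at most $CD'$ choices.

Using (8), the expected factor contributed by small components, on the event that their terminals sum to zero, is at most
$$\sum_{0\le b\le t\le80sk}C^{k+t}N^{(s-1)(t-b)}(D')^b\,N^{-(s-1)t}q^b
=\sum_{0\le b\le t\le80sk}C^{k+t}(q\varepsilon^d)^b\le C^k.$$
Since $q^{s-1}\ge c|\Omega|$, conditioning on (11) gives
$$\Pr(\omega_o\text{ takes its prescribed value for all }o\in I)\le(C/|\Omega|)^{|I|}.$$

**Step 5: conclusion.** Apply (T2) to the random subset $\{(o,\omega_o):o\in O\}$ of $O\times\Omega$. A uniform subset of size $CNL=O(n/L^5)$ contains one of its possible values w.h.p. Give the sampled shapes independent uniform names from $O$. W.h.p. this produces at least $cn/L^4$ distinct pairs, which form a uniform subset given their number. □

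### 4.6 Proof of the Upper Bounds in Theorem 2

Take $\tau=\bar X$. By (4), the conclusions of Lemmas 7 and 10 hold w.h.p. Select the non-optional groups by a fixed rule, so that they are determined by $\mathcal F$. Dissolve some non-optional groups of $V_1$ until the uncovered set $R$ has exactly $\rho$ clients. By Lemmas 3 and 10, these clients lie in $P$, with at most $C$ in any cube of side $2\varepsilon$.

Let $\bar X_R$ be their mean and $\eta=\|\bar X_R-\bar X\|$. Since $\sum_i(X_i-\bar X)=0$, the quantity $\rho\eta$ is at most the total imbalance of the existing groups. Thus
$$\eta=\tilde O(\varepsilon)\ \text{ in case (b)},\qquad \eta=\tilde O\big(n^{-\min\{1,(1+\alpha d)/2\}}\big)\ \text{ in case (c)}.$$

Round the partial sums of the vectors $X_i-\bar X_R$, $i\in R$, to $\varepsilon\mathbb Z^d$, and take differences. This gives vectors $z_i=X_i-\bar X_R+O(\varepsilon)$ that satisfy the hypotheses of Lemma 11 and are determined by $\mathcal F$.

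By Lemmas 8 and 11, w.h.p. we can dissolve some optional groups and regroup their members with all of $R$. Each new group has imbalance at most $C\varepsilon+\eta$. Keep all other groups. Together with the bounds of Lemma 10, this partition proves the upper bounds in (b) and (c). □

## 5 Group Sampling

The analysis in [1] reweights sampled groups to avoid bias, and its bound contains the factor $\sum_g1/p_g$, where $p_g$ are the sampling probabilities. When every group is balanced, reweighting is unnecessary. We record this for one local step per group round.

**Corollary 12.** *In the setting of (1), let $f$ be $\Lambda$-smooth and bounded below by $f_*$. Let clients have independent unbiased gradient estimates with variance at most $v^2$. Use a partition attaining $W_n$. At each step choose one group by any rule based on the past, and take a step of size $\eta\le1/\Lambda$ along its average gradient estimate. Then*
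$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_2^2\le\frac{2(f(x_0)-f_*)}{\eta T}+\frac{\eta\Lambda v^2}s+\Big(\frac{dGW_n}s\Big)^2.$$

*Proof:* Conditionally on the past and the chosen group, smoothness gives
$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|_2^2+\frac\eta2\|\nabla f_g(x_t)-\nabla f(x_t)\|_2^2+\frac{\eta^2\Lambda v^2}{2s}.$$
Apply (1) and sum over $t$. □

For $s=2m$, the last term is w.h.p. $o(n^{-4})$ for every $\alpha>0$.

## 6 Related Works

### 6.1 Group Formation in Federated Learning

The closest work is [1], from which we take the problem. OUEA [18] and SHARE [19] balance labels when assigning clients to edge servers. Fed-CBS [20] selects class-balanced cohorts and shows that exact selection is NP-hard. Random grouping is analyzed in [5]. These works do not determine the optimal imbalance or the smallest feasible group size.

### 6.2 Random Partitioning and Mixability

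Sharp results on random partitioning in [21]–[23] concern a fixed number of large groups. Here the group size is fixed and the number of balance constraints grows linearly. Complete mixability was developed for real variables in [7]. The link between mixability and vanishing imbalance parallels the perfect-packing criterion in stochastic bin packing [24]. Such a criterion does not give the rates in Theorem 2.

### 6.3 Matchings and Absorption

Perfect matchings and optimal assignments in hypergraphs with independent edges are treated in [25] and [11]. In our problem, all edges are determined by the same $n$ vectors. Müyesser and Pokrovskiy [26] handle this kind of dependence for random subsets of a finite group $G$, at densities at least $|G|^{-1/10^{100}}$. Their hypergraphs have polynomial degrees, whereas ours typically have polylogarithmic degrees.

The activation step is one round of the Rödl nibble [27], and the overall plan follows the absorption method [28]. Our additions are the conditional randomness of optional groups (Lemma 8), the treatment of the singular boundary (Lemma 10), and the spread distribution on absorbers (Lemma 11).

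## 7 Conclusion

In this paper, we determined the optimal group heterogeneity under Dirichlet label skew, up to logarithms, for all but finitely many group sizes. Size $m$ is the smallest at which heterogeneity can vanish. At size $2m$, every group can have imbalance $o(n^{-2})$, however severe the skew.

The results are asymptotic existence statements for equally weighted clients, and we do not give a polynomial-time implementation of the absorption step. For $r\ne0$, the exponents remain open at $s=s_r$ and for $s_r<s\le1+1/\alpha$. The worst-group rate at $s=m$ with $\alpha d=2$, and the exact thresholds for general $\alpha$, are also open.
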